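\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\Ext}{\mathsf{E}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bt}{\mathbf{t}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}

\title{\bf Feedback Linearization of Reaction--Diffusion PDEs:\\ A Necessary and Sufficient Condition}
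\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an ODE, feedback linearizability is decided by a test on the vector fields. We find the corresponding test for the equation $u_t=u_{xx}+f(u)$ with smooth $f$, insulated at one end of an interval and actuated at the other. In the state space $H^\sigma$, $1/2<\sigma<5/2$, a $C^1$ change of state and a static boundary feedback turn this plant into the controlled heat equation near a constant state \emph{if and only if} $f$ is of Gevrey order $(2\sigma+3)/4$ near that constant. In $H^1$ the condition is $|f^{(n)}|\le C^{n+1}(n!)^{5/4}$. For example, the reaction $e^{-|u|^{-m}}$ is linearizable near zero in $H^1$ exactly when $m\ge4$.

When the condition holds on an open interval, one smooth transformation linearizes the plant on all states with values in that interval. We also prove that every linearizing transformation on a convex set of states is spatially causal, and that none is a convergent Volterra series about a constant state unless $f$ is analytic there.
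\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
The theorems of Jakubczyk and Respondek \cite{JR} and of Hunt, Su and Meyer \cite{HSM} say exactly which ODEs are feedback linearizable. For boundary-controlled PDEs, the literature offers sufficient conditions. Vazquez and Krstic \cite{VK} linearized parabolic equations whose nonlinearity is a convergent spatial Volterra series, and Krstic \cite{K} recently did so for transport equations.

Two suggestions in \cite{K} reach beyond its theorems. One is that a factorial growth bound on the nonlinearity is the PDE counterpart of the involutivity test. The other is that a Volterra series is probably the only means of linearizing a PDE. To settle either, one has to examine all changes of state, including those that no design would produce.

We do this for the scalar reaction--diffusion equation. A factorial bound is indeed necessary and sufficient, but with an exponent larger than the one that makes Volterra series converge. The triangular structure of a Volterra operator is forced, while the series is not.

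\paragraph{Problem formulation.}
Let $J\subseteq\R$ be an open interval and let $f\in C^\infty(J)$. The plant and the target are
\begin{align}
u_t&=u_{xx}+f(u), & u_x(0,t)&=0, & u(1,t)&=U(t),\label{plant}\\
w_t&=w_{xx}, & w_x(0,t)&=0, & w(1,t)&=V(t),\label{target}
\end{align}
on $0<x<1$. Throughout, we fix
\[
\tfrac12<\sigma<\tfrac52,\qquad \alpha:=\frac{2\sigma-1}{4}\in(0,1).
\]
We reflect states about $x=0$ and let $X$ be the space of real even functions in $H^\sigma(-1,1)$. For $\sigma<3/2$ this is $H^\sigma(0,1)$, and for $\sigma>3/2$ it is the subspace with $u_x(0)=0$. The states with values in $J$ form an open convex set $X_J$.

A \emph{plant trajectory} is a continuous curve in $X_J$, on a compact time interval, that solves $u_t=u_{xx}+f(u)$ in the sense of distributions for $|x|<1$. It is smooth in the interior, and its input is its trace at $x=1$. \emph{Heat trajectories} in $X$ are defined in the same way.

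\begin{definition}
A \emph{linearizing transformation} on an open set $\U\subseteq X_J$ is a Fr\'echet $C^1$ diffeomorphism $\T$ of $\U$ onto an open subset of $X$ such that a curve in $\U$ is a plant trajectory if and only if its image is a heat trajectory.
\end{definition}

With $\T=I-K$, the accompanying feedback is
\begin{equation}\label{feedback}
U(t)=K[u(\cdot,t)](1)+V(t).
\end{equation}
No structure is imposed on $K$. We call a map \emph{causal} if, for every $a\in(0,1]$, states that agree on $[-a,a]$ have images that agree on $[-a,a]$. The Gevrey class $G^{s}(J)$ consists of the functions that satisfy $|f^{(n)}|\le C^{n+1}(n!)^{s}$ for all $n$ on each compact subinterval, with $C$ depending on the subinterval.

\paragraph{Summary of the approach and results.}
Our main result, Theorem~\ref{thm:main}, is that the plant is linearizable near every constant state in $J$ if and only if
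\begin{equation}\label{cond}
f\in G^{1+\alpha}(J),
\end{equation}
and that it is then linearizable on the whole of $X_J$. Most of the work goes into reaching this exact class from both sides.

The exponent comes from a balance of two scales. During a short time $t$, a bounded state in $H^\sigma$ can move the output $u(0,t)$ by about $t^\alpha$. The input can move it by only about $e^{-1/(4t)}$. Up to this last error, the output of a heat equation is analytic in time. Linearization therefore requires $f$ to be within $e^{-c/t}$ of a bounded analytic function on complex neighborhoods of width $t^\alpha$. This approximation property describes $G^{1+\alpha}$.

For sufficiency, we recover the transformed state from the output by a Laplace inversion in the variable $1/(4t)$, and sum over analytic approximations of $f$. For necessity, we first show that any linearizing transformation satisfies $w(0,t)=\phi(u(0,t))$ locally, for some function $\phi$. We then recover the high derivatives of both $f$ and $\phi$ from two families of fast, narrow trajectories.

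\paragraph{Relation to work on nonlinear PDEs.}
The nonlinearities in \cite{VK,K}, and in the approximate designs \cite{K2} that followed, are Volterra series with function kernels. This excludes a pointwise term $f(u)$. For the transport equation $u_t=u_x+f(u)$ such a term causes no difficulty: if $\Phi_x$ is the flow of $f$, then $w(x)=\Phi_x(u(x))$ satisfies $w_t=w_x$ wherever it is defined. Condition \eqref{cond} is thus an effect of diffusion.

The output $u(0,t)$ is the one used in the flatness approach of Guo and Littman \cite{GL}, Lynch and Rudolph \cite{LRu}, and Laurent and Rosier \cite{LRo}. These works parametrize very regular trajectories by solving a Cauchy problem in $x$. They do not give a change of coordinates on a Sobolev space. Deutscher and Enderes \cite{DE} linearize a finite-dimensional Koopman model of an analytic semilinear plant.

The closest precedent for an obstruction of regularity type is linear. Backstepping kernels for time-varying reaction coefficients exist under analyticity or Gevrey assumptions in time \cite{Col,MK}, and Kannai \cite{Kan} showed that they can fail to exist for general coefficients. That result concerns one kernel equation, whereas ours concerns all $C^1$ transformations.

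\paragraph{Relation to feedback linearization for ODEs.}
The standard finite-difference semidiscretization of \eqref{plant} is a strict-feedback system. It passes the test of \cite{JR,HSM} for every smooth $f$ and every mesh. Hence the obstruction found here is absent from each of these finite-dimensional models. One feature of the ODE theory does survive: a linearizing transformation is determined by a reparametrization of the flat output.

\paragraph{Relation to tools of analysis.}
Causality is deduced from the sharp parabolic Hardy uncertainty principle of Escauriaza, Kenig, Ponce and Vega \cite{EKPV}. Our Laplace inversion is a form of Borel summation on Nevanlinna's disc \cite{Sok}. Passing from analytic to Gevrey data by approximation is familiar from KAM theory \cite{Pop}. The necessity proof uses weighted derivative bounds in the manner of Morrey and Nirenberg \cite{MN}, and it is related to the recovery of a reaction term from boundary data \cite{PR}.

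\paragraph{Organization of the paper.}
Sections~\ref{sec:trans}--\ref{sec:inverse} construct and invert the transformation. Sections~\ref{sec:causal} and~\ref{sec:nec} prove causality and necessity, with one lemma deferred to Appendix~\ref{app}. Section~\ref{sec:main} states the main result, and Section~\ref{sec:ex} gives an example.

\section{Backstepping Transformation}\label{sec:trans}

Let $\G_t$ be the heat kernel on $\R$, let $e^{t\Delta}$ be convolution with it, and put $\Out_tw:=(e^{t\Delta}w)(0)$. In this last expression, elements of $X$ are extended by zero. In place of kernel equations, we specify $\T[u_0]$ by the matching condition
\begin{equation}\label{match}
u(0,t)=\Out_t\T[u_0]+O\big(e^{-1/(4t)}\big),\qquad t\downarrow0,
\end{equation}
for all plant trajectories $u$ that start at $u_0$.

Fix a linear extension operator $\Ext$ from even functions on $[-1,1]$ to even functions supported in $[-2,2]$, bounded in every $H^s$, $s\ge0$. Fix also an even $\chi\in C_c^\infty(\R)$ equal to $1$ on $[-1,1]$. We shall use the auxiliary problem
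\begin{equation}\label{aux}
v_t=v_{xx}+\chi F(v)\quad\text{on }\R,\qquad v(\cdot,0)=\Ext u_0 .
\end{equation}
If $F\in C_c^\infty(\R)$ equals $f$ near the range of $u_0$, its solution restricts to a plant trajectory for a short time. In particular, a trajectory starts at every state.

Let $\A$ be the Banach algebra of functions with integrable Fourier transform. We have $H^\sigma(\R)\subset\A\subset L^\infty(\R)$.

\begin{lemma}[Short-time behavior]\label{lem:short}
Let $0<a\le1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If two plant trajectories agree initially on $[-a,a]$, their outputs differ by at most $Ce^{-a^2/(4t)}$ for $t\le1$. Here $C$ depends only on $f$ and on a compact interval containing their values.
\item If $w$ is even and continuous on $[-1,1]$ and $\Out_tw=O(e^{-a^2/(4t)})$, then $w=0$ on $[-a,a]$.
\item For complex $t,t'$ with nonnegative real parts,
$\|e^{t\Delta}v-e^{t'\Delta}v\|_{\A}\le C|t-t'|^\alpha\|v\|_{H^\sigma}$.
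\end{enumerate}
\end{lemma}

\begin{proof}
(i) The difference $h$ solves $h_t=h_{xx}+qh$ with $|q|\le M$. By the maximum principle,
$|h|\le \sup|h|\,e^{(M+\lambda^2)t}\cosh(\lambda x)/\cosh(\lambda a)$ on $[-a,a]$ for every $\lambda>0$. At $(0,t)$, choose $\lambda=a/(2t)$.

(ii) With $z=1/(4t)$ we have $\Out_tw=\sqrt{z/\pi}\int_0^1e^{-zp}w(\sqrt p)\,p^{-1/2}dp$. The function
$\int_0^{a^2}e^{z(a^2-p)}w(\sqrt p)\,p^{-1/2}dp$
is entire and of exponential type. It is bounded for $\re z\le0$ and, by hypothesis, for $z>0$. The Phragm\'en--Lindel\"of and Liouville theorems make it constant. Letting $z\to-\infty$ shows that it is zero, and the claim follows.

(iii) The Fourier multiplier is at most $\min(2,|t-t'|\xi^2)$ in modulus. Apply Cauchy--Schwarz and the identity $\int\min(2,h\xi^2)^2|\xi|^{-2\sigma}d\xi=Ch^{2\alpha}$, valid for $1/2<\sigma<5/2$.
\end{proof}

By (ii), condition \eqref{match} determines $\T[u_0]$ uniquely. By (i) and (ii), a map satisfying it is causal. By (i) with $f=0$, every heat trajectory satisfies
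\begin{equation}\label{heatout}
w(0,t)=\Out_tw(\cdot,0)+O\big(e^{-1/(4t)}\big).
\end{equation}

\section{Direct Transformation: Convergence}\label{sec:direct}

Fix $\sigma'$ with $\max(1,\sigma)<\sigma'<\sigma+\frac12$. For $\gamma\ge1$, let $D_\gamma$ be the half-disc $\{|t|<1/\gamma,\ \re t>0\}$. The first lemma turns a correction of the output into a correction of the state, at a cost exponential in $\gamma$.

\begin{lemma}[From output to state]\label{lem:laplace}
Let $m$ be holomorphic on $D_\gamma$ with $\|m\|_{C^\alpha(D_\gamma)}\le1$. There is a unique even continuous function $k$ on $\R$ such that $\Out_tk=t\,m(t)$ for $0<t<1/(16\gamma)$ and
\[
\|k\|_{H^{\sigma'}(-2,2)}\le Ce^{16\gamma},\qquad |k(x)|\le Ce^{4\gamma x^2}\quad\text{for }|x|\ge2 .
\]
It depends linearly on $m$ and vanishes at $0$. The constant $C$ does not depend on $\gamma$.
\end{lemma}

\begin{proof}
Uniqueness is that of the Laplace transform. The constant $m(0)$ is produced by $m(0)x^2/2$, so assume $m(0)=0$. Put $y(t)=t\,m(t)$ and $z=1/(4t)$. For $\re z\ge\gamma/2$, Cauchy's estimate on a disc of radius $\frac12\re t$ gives $|y'(t)|\le C|t|(\re t)^{\alpha-1}$. Since $\re t=\re z/(4|z|^2)$,
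\[
\widehat W(z):=\tfrac{\sqrt\pi}{2}\,z^{-3/2}\,y'\big(1/(4z)\big)
\quad\text{satisfies}\quad
|\widehat W(z)|\le C|z|^{-\sigma}(\re z)^{\alpha-1}.
\]
By the Paley--Wiener theorem, $\widehat W$ is the Laplace transform of a function $W$ on $(0,\infty)$ with $\|e^{-\gamma p}W\|_{L^2}\le C$.

Let $\nu=\sigma'-1\in(0,\sigma-\frac12)$ and $0<\lambda\le1$. The transform $\lambda^{-2}\widehat W(z/\lambda^2)$ of $W(\lambda^2p)$ is bounded by $C\lambda^{\sigma+1/2}|z|^{-\sigma}$ on $\re z=\gamma$. By Plancherel's theorem, $\|e^{-\gamma p}W(\lambda^2p)\|_{H^\nu}\le C\lambda^{\sigma+1/2}$. Hence $W(\lambda^2x^2)$ has norm at most $C\lambda^{\sigma+1/2}e^{16\gamma}$ in $H^\nu(1,3)$.

Split $\operatorname{sgn}(x)W(x^2)$, for $0<|x|\le2$, by a dyadic partition of unity subordinate to the sets $\lambda<|x|<3\lambda$, $\lambda=1,\frac12,\frac14,\dots$. By scaling, the pieces have $H^\nu$ norms at most $C\lambda^{\sigma+1-\nu}e^{16\gamma}$, and these are summable. Thus $k(x):=\int_0^{|x|}W(\xi^2)\,d\xi$ obeys the first bound. The second follows from the first and the weighted $L^2$ bound on $W$. Finally,
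\[
\frac{d}{dt}\Out_tk=-\int\G_t'\,k'\,dx=\frac{2z^{3/2}}{\sqrt\pi}\,\widehat W(z)=y'(t),
\]
and both $\Out_tk$ and $y(t)$ tend to zero with $t$.
\end{proof}

\begin{lemma}[Solutions in complex time]\label{lem:complex}
For each $M$ there is $C_M\ge1$ with the following property. Let $F$ be holomorphic in the strip $|\im p|<b\le1$, with $F,\dots,F^{(5)}$ bounded by $M$. Let $u_0$ be a complex state of norm at most $M$, let $\gamma\ge C_M/b$, and suppose that
\begin{equation}\label{strip}
\|\im e^{t\Delta}\Ext u_0\|_{L^\infty}\le b/2\qquad\text{for }t\in D_\gamma .
\end{equation}
Then \eqref{aux} has a holomorphic solution on $D_\gamma$, and $v(0,t)=\Out_t\Ext u_0+t\,m(t)$ with $\|m\|_{C^\alpha(D_\gamma)}\le C_M$. If $u_0$ and $F$ depend holomorphically on parameters, so does $m$.
\end{lemma}

\begin{proof}
Consider $v\mapsto\chi F(v)$ on a bounded set of functions in $H^\sigma(\R)$ with $|\im v|\le3b/4$. This map is holomorphic, bounded and Lipschitz. Its bounds follow from the chain rule and the difference-quotient form of the norm. They use only the bounds on $F,\dots,F^{(5)}$ in the convex strip, so they do not depend on $b$.

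Write $v(t)=e^{t\Delta}\Ext u_0+t\mathcal M(t)$. Duhamel's formula becomes
\begin{equation}\label{duh}
\mathcal M(t)=\int_0^1e^{(1-\lambda)t\Delta}\,\chi F(v(\lambda t))\,d\lambda .
\end{equation}
The operators $e^{t\Delta}$ are contractions of $H^\sigma$ for $\re t\ge0$. For $C_M$ large, the right side of \eqref{duh} is therefore a contraction on a fixed ball of bounded holomorphic maps $\mathcal M:D_\gamma\to H^\sigma$.

Order $t,t'\in D_\gamma$ so that $\re(t'-t)\ge0$. Duhamel's formula along the segment between them gives $v(t')=e^{(t'-t)\Delta}v(t)+O(|t'-t|)$ in $H^\sigma$. By Lemma~\ref{lem:short}(iii), $v$ is bounded in $C^\alpha(D_\gamma;\A)$. So is $\chi F(v)$, because its increments are those of $v$ times a function bounded in $H^\sigma\subset\A$. By \eqref{duh} and Lemma~\ref{lem:short}(iii), so is $\mathcal M$.

Take $m(t)=\mathcal M(t)(0)$. The fixed point is holomorphic in the parameters for the supremum norm. Being bounded in $C^\alpha$, it is holomorphic for that norm too.
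\end{proof}

We now approximate $f$ by entire functions. The Gevrey order $1+\alpha$ is just enough for the approximation error to overcome the factor $e^{16\gamma}$.

\begin{theorem}[Existence of the direct transformation]\label{thm:direct}
Let $f\in G^{1+\alpha}(J)$. There is a causal $C^\infty$ map $K:X_J\to X\cap H^{\sigma'}(-1,1)$ with $K[u](0)=0$ such that $\T=I-K$ satisfies \eqref{match}. The estimate is uniform for $u_0$ near any given state and for trajectories with values in any given compact subset of $J$.
\end{theorem}

\begin{proof}
By uniqueness, it suffices to construct $\T$ near a state $u_*$. Multiply $f$ by a Gevrey cutoff equal to $1$ near the range of $u_*$. Then $|\hat f(\xi)|\le Ce^{-a|\xi|^{1/(1+\alpha)}}$ for some $a>0$.

\emph{Step 1: Approximation.}
For $\gamma$ a power of $2$, let $f_\gamma$ be the part of $f$ with frequencies $a|\xi|^{1/(1+\alpha)}\le160\gamma$. Put $b_\gamma=b_1\gamma^{-\alpha}$, with $b_1\le1$ so small that $b_\gamma|\xi|\le\frac a4|\xi|^{1/(1+\alpha)}$ at those frequencies. For some $M$ independent of $\gamma$,
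\[
|f_\gamma^{(j)}(p)|\le M,\qquad |(f_\gamma-f_{\gamma/2})^{(j)}(p)|\le Me^{-40\gamma},\qquad |\im p|<b_\gamma,\quad j\le5 .
\]

\emph{Step 2: The solution stays in the strip.}
Let $u_0$ lie in the real ball of radius $\eta$ about $u_*$. Choose a fixed smooth state within $\eta$ of $u_*$, and apply Lemma~\ref{lem:short}(iii) to its difference from $u_0$. This gives
\[
\|e^{t\Delta}\Ext u_0-\Ext u_0\|_{L^\infty}\le C\eta|t|^\alpha+C_\eta|t| .
\]
For $\eta$ small and then $\gamma\ge\gamma_0$, the right side is at most $b_\gamma/4$ on $D_\gamma$. Thus \eqref{strip} holds with $b=b_\gamma$ on a complex $b_\gamma/C$-neighborhood of the ball. Since $\alpha<1$, the condition $\gamma\ge C_M/b_\gamma$ also holds for large $\gamma$. Lemmas~\ref{lem:complex} and~\ref{lem:laplace} with $F=f_\gamma$ yield a holomorphic map $u_0\mapsto k_\gamma$, real on real states.

\emph{Step 3: Summation.}
The same lemmas apply to $F=f_{\gamma/2}+\lambda(f_\gamma-f_{\gamma/2})$ for complex $|\lambda|\le e^{40\gamma}$. By uniqueness they give $k_{\gamma/2}$ at $\lambda=0$ and $k_\gamma$ at $\lambda=1$. The Schwarz lemma in $\lambda$ yields
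\[
\|k_\gamma-k_{\gamma/2}\|_{H^{\sigma'}(-2,2)}\le Ce^{-24\gamma}.
\]
By Cauchy's estimate, the $j$th derivative of this difference in $u_0$ is at most $C_jb_\gamma^{-j}e^{-24\gamma}$ on the real ball. Hence $k=\lim k_\gamma$ exists and is $C^\infty$ in $u_0$. Set $K[u_0]=-k|_{[-1,1]}$.

\emph{Step 4: Matching.}
For small $t>0$, put $z=1/(4t)$ and choose $\gamma$ with $8\gamma\le z<16\gamma$. The solutions of \eqref{aux} for $F=f$ and $F=f_\gamma$ differ by $O(e^{-80\gamma})$. On $[-2,2]$ we have $k-k_\gamma=O(e^{-48\gamma})$. The region $|x|\ge2$ contributes $O(e^{-2z})$ to $\Out_tk_\gamma$. Finally, a bounded function supported in $|x|\ge1$ contributes $O(e^{-z})$ to $\Out_t$. Altogether,
$v(0,t)=\Out_t(u_0-K[u_0])+O(e^{-z})$ for $F=f$. Lemma~\ref{lem:short}(i) extends this to every trajectory from $u_0$.
\end{proof}

\section{Inverse Transformation and Target System}\label{sec:inverse}

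The inversion needs no smallness, because $K$ is causal and smoothing.

\begin{lemma}[Causal smoothing operators]\label{lem:volterra}
Let $B:X\to X\cap H^{\sigma'}(-1,1)$ be linear, bounded and causal, with $(Bv)(0)=0$ for all $v$. If $v=Bv$ on $[-a,a]$, then $v=0$ on $[-a,a]$.
\end{lemma}

\begin{proof}
We have $v(0)=0$. Let $a_0\ge0$ be the largest number such that $v=0$ on $[-a_0,a_0]$, and suppose $a_0<a$. For $0<\eps<a-a_0$, let $\|\cdot\|_\eps$ be the quotient norm of $X$ modulo the functions that vanish for $|x|\le a_0+\eps$. Choose $v_\eps\in X$ of norm at most $2$ and equal to $v/\|v\|_\eps$ on that interval. By causality, $Bv_\eps=v_\eps$ there, so $\|Bv_\eps\|_\eps=1$.

Since $B$ is compact on $X$, we have $Bv_\eps\to v_0$ along a sequence $\eps\to0$. The limit vanishes on $[-a_0,a_0]$, and $\|v_0\|_\eps\to1$.

On the other hand, $v_0$ is a limit in $X$ of functions that vanish near $[-a_0,a_0]$. For $a_0>0$ this follows by dilation. For $a_0=0$ it follows from the Hahn--Banach theorem, since for $\sigma<5/2$ the only even distributions in $H^{-\sigma}$ supported at $0$ are multiples of the Dirac mass. Thus $\|v_0\|_\eps\to0$, a contradiction.
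\end{proof}

\begin{theorem}[Linearization on all of $X_J$]\label{thm:inverse}
Let $f\in G^{1+\alpha}(J)$. The map $\T$ of Theorem~\ref{thm:direct} is a $C^\infty$ linearizing transformation on $X_J$, and its inverse is causal.
\end{theorem}

\begin{proof}
\emph{Step 1: Invertibility.}
By Lemma~\ref{lem:volterra} and the Fredholm alternative, $I-DK[u]$ is invertible. If $\T[u]=\T[\tilde u]$ on $[-a,a]$, the lemma with $B=\int_0^1DK[\lambda u+(1-\lambda)\tilde u]\,d\lambda$ gives $u=\tilde u$ there. So $\T$ is an injective local diffeomorphism with a causal inverse.

\emph{Step 2: Plant trajectories become heat trajectories.}
Let $u$ be a plant trajectory on $[0,T]$, let $w(t)=\T[u(t)]$, and let $\vartheta\in C_c^\infty(0,T)$. Put
\[
w_0=\int\vartheta(s)w(s)\,ds,\qquad w_1=-\int\vartheta'(s)w(s)\,ds,\qquad y(t)=\int\vartheta(s)u(0,s+t)\,ds .
\]
Condition \eqref{match} holds uniformly from the starting times $s\in\operatorname{supp}\vartheta$. Hence $\Out_tw_0=y(t)$ and $\Out_tw_1=y'(t)$, up to $O(e^{-1/(4t)})$. Let $q$ be the even function on $\R$ with $q''=w_1\mathbf 1_{[-1,1]}$ and $q(0)=y(0)$. Then
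\[
\Out_tq=y(0)+\int_0^t\Out_sw_1\,ds=\Out_tw_0+O\big(e^{-1/(4t)}\big).
\]
As $q$ grows at most linearly, Lemma~\ref{lem:short}(ii) gives $q=w_0$ on $[-1,1]$. Thus $w_0''=w_1$ for every $\vartheta$, which is the heat equation for $w$.

\emph{Step 3: The converse.}
Let $w$ be a heat trajectory in $\T(X_J)$ and let $u=\T^{-1}[w]$. Fix a time $t_0$ and $a<1$. Let $\tilde u$ be a plant trajectory that starts at $u(t_0)$ at time $t_0$, and put $\tilde w=\T[\tilde u]$. The difference $w-\tilde w$, extended by zero to $t<t_0$, solves the heat equation. It therefore vanishes to infinite order at $t_0$, locally uniformly in $|x|<1$ and with all derivatives.

Take an even $\chi_a\in C_c^\infty(-1,1)$ equal to $1$ on $[-a,a]$. Then
\[
\T^{-1}[\tilde w+\chi_a(w-\tilde w)]=\tilde u+o(t-t_0)\quad\text{in }X,
\]
and by causality the left side equals $u$ on $[-a,a]$. So for $\psi\in C_c^\infty(-a,a)$, the right derivative of $\int u\psi$ at $t_0$ is $\int(u\psi''+f(u)\psi)$. This is continuous in $t_0$, and therefore $u$ is a plant trajectory.
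\end{proof}

\section{Causality of Every Linearizing Transformation}\label{sec:causal}

From here on, $f$ is only assumed smooth. We use the following result \cite[Theorem~1]{EKPV}. Let $\Pi\in C([0,S];L^2(\R))\cap L^2(0,S;H^1(\R))$ solve $\Pi_t=\Pi_{xx}+q\Pi$ with $q$ bounded. There is a universal constant $N$ such that, for all $\varrho>0$ and $0\le t\le S$,
\begin{equation}\label{hardy}
\Big\|e^{\frac{tx^2}{4(t^2+\varrho^2)}}\Pi(t)\Big\|_{L^2}
\le e^{N(1+S^2\|q\|_\infty^2)}\Big(\|\Pi(0)\|_{L^2}+\Big\|e^{\frac{Sx^2}{4(S^2+\varrho^2)}}\Pi(S)\Big\|_{L^2}\Big).
\end{equation}

\begin{theorem}[Uniqueness of the flat output]\label{thm:causal}
Let $\U\subseteq X_J$ be open and convex, and let $\T:\U\to X$ be a $C^1$ map that takes plant trajectories to heat trajectories. Then
\[
\T[u](0)=\phi(u(0))
\]
for a $C^\infty$ function $\phi$. The map $\T$ is causal and is determined by $\phi$. If $\T$ is a local diffeomorphism, then $\phi'$ has no zeros.
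\end{theorem}

\begin{proof}
Let $v$ solve \eqref{aux} from a smooth state in $\U$, with $F$ a cutoff of $f$. Take $T\le1$ so small that the restriction $u$ of $v$ is a plant trajectory in $\U$ on $[0,T]$. Put $q=\chi F'(v)$. Regard the functional $\ell(h)=(D\T[u(T)]h)(0)$ as an even element of $H^{-\sigma}(\R)$. We show that it is supported at $0$. Constants may depend on $v$ and $T$.

\emph{Step 1: Response to a distant perturbation.}
For $R\ge4$, let $h$ solve $h_t=h_{xx}+qh$ with $h(0)=\G_T(\cdot-R)+\G_T(\cdot+R)$. Perturbing $v(0)$ in this direction and differentiating shows that $\dot w(t):=D\T[u(t)]h(t)$ is a heat trajectory.

Put $\lambda=R/(4T)$. Completing the square gives
$\sum_{j\le3}|\G_T^{(j)}(x)|\le CR^3e^{\lambda^2T-\lambda|x|}$. Since $q$ is smooth, Duhamel's formula for the derivatives of $h$ gives
\[
\sum_{j\le3}|\partial_x^jh(t)|\le Ce^{t\Delta}\sum_{j\le3}|\partial_x^jh(0)|\le CR^3e^{\lambda^2(T+t)-\lambda R}\cosh\lambda x .
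\]
This bounds $\|h(t)\|_X$, and hence $\dot w(\pm1,t)$. Also $\|\dot w(0)\|_X\le CR^3e^{-(R-1)^2/(4T)}\le CR^3e^{-R^2/(8T)}$. By the maximum principle,
\[
|\dot w(x,t)|\le CR^3\big(e^{-R^2/(8T)}+e^{\lambda^2(T+t)-\lambda R}\cosh\lambda x\big).
\]
At $(0,T)$ this reads $|\ell(h(T))|\le CR^3e^{-R^2/(8T)}$.

\emph{Step 2: The uncertainty principle.}
Put $S=2T$. Let $\Pi(0)=\ell$, let $\Pi_t=\Pi_{xx}+q(x,T-t)\Pi$ for $t\le T$, and let $\Pi_t=\Pi_{xx}$ for $T<t\le S$. By duality, $\ell(h(T))=2\Pi(R,S)$. Thus
\[
|\Pi(x,S)|\le C(1+|x|)^3e^{-x^2/(4S)} .
\]
Parabolic smoothing gives $\|\Pi(\eps)\|_{L^2}\le C\eps^{-\sigma/2}$. Apply \eqref{hardy} on the time interval $[\eps,S]$ with $\varrho^2=2\eps S$. The coefficient of $x^2$ in the final weight is
\[
\frac{S-\eps}{4(S^2+\eps^2)}\le\frac1{4S}-\frac{\eps}{4S^2},
\]
so the right side of \eqref{hardy} is $O(\eps^{-2})$. At elapsed time $\varrho$ we obtain
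$\|e^{x^2/(8\varrho)}\Pi(\eps+\varrho)\|_{L^2}\le C\eps^{-2}$. As $\eps\to0$, the function $\Pi(\eps+\varrho)$ therefore tends to zero away from $x=0$, while it tends to $\ell$ in $H^{-\sigma}$. So $\ell$ is supported at $0$. Since it is even and $\sigma<5/2$, it is a multiple of the Dirac mass.

\emph{Step 3: Conclusions.}
The states $u(T)$ are dense in $\U$. By continuity, $(D\T[u]h)(0)=0$ whenever $u\in\U$ and $h(0)=0$. The slices $\{u\in\U:u(0)=c\}$ are convex, so $\T[u](0)=\phi(u(0))$ with $\phi\in C^1$. If $D\T[u]$ is onto, then $\phi'(u(0))\ne0$.

Given $c$ in the domain of $\phi$, choose a smooth $u_0\in\U$ with $u_0(0)=c$ and $u_0''(0)+f(c)\ne0$. After a suitable small constant is added to $u_0$, the output of \eqref{aux} crosses $c$ with nonzero speed at a positive time. Both this output and its image under $\phi$ are smooth in time, so $\phi$ is smooth near $c$.

Finally, \eqref{heatout} gives $\Out_t\T[u_0]=\phi(u(0,t))+O(e^{-1/(4t)})$. By Lemma~\ref{lem:short}, this determines $\T$ and makes it causal.
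\end{proof}

\section{Necessity of the Factorial Bound}\label{sec:nec}

\begin{theorem}[Linearizability forces Gevrey regularity]\label{thm:nec}
Suppose that a $C^1$ local diffeomorphism $\T$ of $X$, defined near the constant state $c_0\in J$, takes plant trajectories to heat trajectories. Then $f$ and the function $\phi$ of Theorem~\ref{thm:causal} belong to $G^{1+\alpha}$ near $c_0$.
\end{theorem}

The proof occupies this section. Translate so that $c_0=0$, and restrict $\T$ to a ball $\U$ about $0$ on which it is Lipschitz. Changing the sign of $\T$ if necessary, we assume $\phi'>0$ and put $\beta=\log\phi'$. Fix the H\"older exponent $\theta=1/4$, with $\|F\|_{C^\theta}=\sup|F|+[F]_\theta$. We work on an interval $(-\delta,\delta)$, where the small number $\delta$ is fixed at the end.

\subsection{Normalization at a critical order}

Write $c=\delta\tanh\eta$ and $d(c)=dc/d\eta=(\delta^2-c^2)/\delta$. Then $|d'|\le2$ and $d(c)\le\min\{\delta,2(\delta-|c|)\}$. For $j\ge1$ define
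\[
F_j(\eta)=\frac{d(c)^jf^{(j)}(c)}{\delta\,j!},\qquad B_j(\eta)=\frac{d(c)^j\beta^{(j)}(c)}{\delta\,j!},
\]
\[
M_j=\|F_j(j^{-1-\alpha}\,\cdot)\|_{C^\theta(\R)}+j^{1-\alpha}\|B_j(j^{-1-\alpha}\,\cdot)\|_{C^\theta(\R)} .
\]
These numbers are finite, and $M_1$ is bounded independently of $\delta$. If the sequence $a_j=j^{-\alpha}M_j^{1/(j-1)}$, $j\ge2$, is bounded, then $f$ and $\beta$, and hence $\phi$, lie in $G^{1+\alpha}(-\delta,\delta)$.

Suppose that it is unbounded. Let $n\to\infty$ through the indices with $a_n=\max_{2\le j\le n}a_j$, and put $r=1/a_n\to0$. In the rest of this section and in Appendix~\ref{app}, constants $C$ are independent of $\delta$, of $n$, and of the parameters $c,\mu,h$ introduced below. The symbol $o(1)$ refers to $n\to\infty$ with $\delta$ fixed, uniformly in those parameters.

For $1\le j\le n$, put
\[
\Gamma_j(\xi)=(rn^{-\alpha})^{j-1}F_j(n^{-1-\alpha}\xi),\qquad
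\Lambda_j(\xi)=n^{1-\alpha}(rn^{-\alpha})^{j-1}B_j(n^{-1-\alpha}\xi).
\]
For $2\le j\le n$ we have $(rn^{-\alpha})^{j-1}M_j\le(j/n)^{\alpha(j-1)}$, with equality at $j=n$. The right side is at most $2^{-\alpha(j-1)}$ for $j\le n/2$, and at most $e^{-\alpha(n-j)/4}$ for $j>n/2$ and $n\ge4$. Consequently
\begin{equation}\label{norm}
\sum_{j=1}^n\Big(\|\Gamma_j\|_{C^\theta}+\frac jn\|\Lambda_j\|_{C^\theta}\Big)\le C,
\qquad \|\Gamma_n\|_{C^\theta}+\|\Lambda_n\|_{C^\theta}=1 .
\end{equation}

We shall contradict the last equality by estimating, for Schwartz functions $\psi$ and $0<h\le1$, the averages
\[
\langle\Gamma,\psi\rangle_{\xi,h}:=\int\Gamma(\xi+hp)\,\psi(p)\,dp .
\]
The coarse scales are immediate. From $\partial_\eta F_{n-1}=nF_n+(n-1)d'F_{n-1}$ we get $\Gamma_n=r\Gamma_{n-1}'+O(r)$, and likewise for $\Lambda_n$. Integration by parts gives
\begin{equation}\label{coarse}
|\langle\Gamma_n,\psi\rangle_{\xi,h}|+|\langle\Lambda_n,\psi\rangle_{\xi,h}|\le C_\psi\,r/h .
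\end{equation}
The fine scales require the dynamics.

\subsection{Two families of fast trajectories}

For $|c|<\delta$ and $\mu\in\{\frac12,1\}$, set
\[
A=d(c)\,n^{-\alpha},\qquad \tau=\mu\,d(c)/n,\qquad \eps=\delta/n,\qquad \kappa=\mu n^{\alpha-1}f(c)=o(1).
\]
The substitution $u(x,t)=c+AP(x/\sqrt\tau,t/\tau)$ turns the plant equation on the line into
\begin{equation}\label{scaled}
P_t=P_{xx}+\kappa+\mu\eps\,g(P),\qquad g(p)=\frac{n^\alpha}{\delta}\big(f(c+Ap)-f(c)\big).
\end{equation}
For $|p|\le3$ and large $n$, we have $|c+Ap|<\delta$ and $d(c+Ap)/d(c)=1+O(n^{-\alpha})$. On this range, $g$ and its derivatives of any fixed order are bounded by a constant $C$.

Let $I_1=[-\frac12,\frac12]$ and $I_0=[-\frac14,\frac14]$. The function
\[
Q(x,t)=2-\frac{2}{\sqrt{1+t}}\,e^{-x^2/(4(1+t))}+\kappa t
\]
solves $Q_t=Q_{xx}+\kappa$. Let $P=Q+E$ solve \eqref{scaled} with $E=0$ at $t=-\frac12$, so that
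\begin{equation}\label{Eeq}
E_t=E_{xx}+\mu\eps\,g(P).
\end{equation}
By Duhamel's formula and Gr\"onwall's inequality, $P$ exists on $\R\times I_1$, is even in $x$, and is smooth with bounded derivatives. Moreover,
\begin{equation}\label{low}
|P|\le3,\qquad |\partial_t^i\partial_x^jE|\le C\eps\quad(2i+j\le4),\qquad \|P(t)-P_\infty(t)\|_{H^3(\R)}\le C,
\end{equation}
where $P_\infty(t)=\lim_{x\to\infty}P(x,t)$.

The function $\bar u(t)=c+AP_\infty(t/\tau)$ is a spatially constant plant trajectory. By scaling,
\begin{equation}\label{size}
\|u(t)-\bar u(t)\|_X\le CA\tau^{-\alpha}\le C\delta^{1-\alpha}.
\end{equation}
So for small $\delta$, the restriction of $u$ to $[-1,1]$ is a plant trajectory in $\U$. This is where the exponent $\alpha$ enters.

\begin{lemma}[The transformed output]\label{lem:Z}
The function $Z(t)=\phi(c+AP(0,t))/A$ satisfies $|Z^{(j)}|\le C^jj!$ on $I_0$ for $1\le j\le n+2$.
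\end{lemma}

\begin{proof}
We have $AZ(t)=w(0,\tau t)$ with $w=\T[u]$. The ODE solution $\bar u$ extends backward in $\U$ to a time $-t_*$ independent of all parameters. Put $\bar w=\T[\bar u]$ and write $w=\bar w+w_1+w_2$, where
\[
w_1(t)=e^{(t+\tau/2)\Delta}\,\Ext\big[(w-\bar w)(-\tau/2)\big].
\]
By \eqref{size} and Lemma~\ref{lem:short}(iii), the holomorphic function $w_1(0,\tau t)/A$ has oscillation at most $C$ on the disc $|t|<\frac12$. Cauchy's estimate gives the required bound for this part.

The heat trajectory $w_2$ vanishes at time $-\tau/2$, and we extend it backward by zero. Then $\bar w+w_2$ is a bounded solution of the heat equation on $(-1,1)\times(-t_*,\tau/2)$. The classical interior estimate bounds its $j$th time derivative at $x=0$, $|t|\le\tau/4$, by $C^j(j!)^2$. Its contribution to $Z^{(j)}$ is at most $C^jA^{-1}\tau^j(j!)^2\le C^jn^{1-j}(j!)^2$. Since $j!\le(n+2)^{j-1}$, this has the required form.
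\end{proof}

Put
\[
s(t)=Q(0,t),\qquad \Xi(x,t)=n^{1+\alpha}\artanh\frac{c+AP(x,t)}{\delta}.
\]
The next lemma results from taking a suitably weighted $n$th time derivative of \eqref{Eeq} and of the output relation. It shows that the top-order functions $\Gamma_n$ and $\Lambda_n$ are data of an overdetermined heat problem.

\begin{lemma}[Top-order equations]\label{lem:top}
For small $\delta$ and large $n$, there is a smooth function $H$ on $\R\times I_0$, even in $x$ and with bounded derivatives, such that $|H|\le C$ and
\begin{align}
H_t-H_{xx}&=\mu\,\Gamma_n(\Xi)+R_1,\label{top1}\\
H_t(0,t)&=-s'(t)\,\Lambda_n(\Xi(0,t))+R_2(t),\label{top2}
\end{align}
where
\[
\|R_1(x,\cdot)\|_{C^\theta(I_0)}\le Cn^\theta\big(nx^2+\delta+o(1)\big),\qquad
\|R_2\|_{C^\theta(I_0)}\le Cn^\theta\big(\delta+o(1)\big).
\]
\end{lemma}

The proof is in Appendix~\ref{app}.

\subsection{Recovery of the top-order derivatives}

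\begin{proof}[Proof of Theorem~\ref{thm:nec}]
\emph{Step 1: Test functions.}
Let $\mathcal S_0$ be the set of real Schwartz functions $\psi$ with $\hat\psi\in C_c^\infty(\R\setminus\{0\})$. For $\psi\in\mathcal S_0$ and $x\ge0$ put, with the principal square root,
\[
\Psi(x,t)=\frac1{2\pi}\int\hat\psi(\omega)\sqrt{-i\omega}\;e^{i\omega t-\sqrt{-i\omega}\,x}\,d\omega .
\]
This function decreases rapidly in $(x,t)$ and satisfies
\[
\Psi_t+\Psi_{xx}=0,\qquad \Psi_x(0,t)=\psi'(t),\qquad \int\Psi(x,t)\,dt=0 .
\]
Let $\tilde\psi(p)=\int_0^\infty\Psi(x,p-x^2/2)\,dx$. Its Fourier transform is $\hat\psi(\omega)$ times
\[
\int_0^\infty\sqrt{-i\omega}\;e^{-\sqrt{-i\omega}\,x-i\omega x^2/2}\,dx .
\]
For $\omega<0$, rotating the contour to $x=e^{i\pi/4}|\omega|^{-1/2}y$ turns this factor into the constant $i\int_0^\infty e^{-iy-y^2/2}dy$. Its imaginary part is $\sqrt{\pi/(2e)}\ne0$. For $\omega>0$ the factor is the complex conjugate. Hence $\psi\mapsto\tilde\psi$ is a bijection of $\mathcal S_0$.

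\emph{Step 2: Green's formula.}
Constants may now depend on $\psi$. For $0<h\le1$ put $l=h/n$ and
\[
\Psi_l(x,t)=l^{-3/2}\Psi(x/\sqrt l,t/l),\qquad \psi_l(t)=l^{-1}\psi(t/l).
\]
By rapid decay, the terms from the endpoints and the complement of $I_0$ in what follows are $O(l)$, and $l=o(1)h^\theta$. Since $H_x(0,t)=0$ and $|H|\le C$,
\[
\int_{I_0}\!\int_0^\infty(H_t-H_{xx})\Psi_l\,dx\,dt=\int_{I_0}H_t(0,t)\,\psi_l\,dt+O(l).
\]
Insert \eqref{top1} and \eqref{top2}. The test functions have mean zero in $t$, so we may subtract from $R_1$ and $R_2$ their values at $t=0$. Their total contribution is then at most $Ch^\theta(h+\delta+o(1))$.

Let $\xi=\Xi(0,0)$. We have $d\Xi/dP=n(1+o(1))$. Together with \eqref{low} and the Taylor expansion of $Q$, this gives
\[
\big|\Xi(x,t)-\xi-n(t+x^2/2)\big|\le Cn\big(o(1)(|t|+x^2)+t^2+x^4\big).
\]
By \eqref{norm}, replacing $\Xi$ with $\xi+n(t+x^2/2)$ costs $o(1)h^\theta$. So does replacing $s'(t)=1+\kappa+O(t)$ with $1$, because $|\langle\Lambda_n,\psi\rangle_{\xi,h}|\le Ch^\theta$. We arrive at
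\begin{equation}\label{fine}
\big|\mu\langle\Gamma_n,\tilde\psi\rangle_{\xi,h}+\langle\Lambda_n,\psi\rangle_{\xi,h}\big|\le Ch^\theta\big(h+\delta+o(1)\big).
\end{equation}

\emph{Step 3: Separation of $f$ from $\phi$.}
For each $\mu$, the point $\xi$ depends continuously on $c$ and differs from $n^{1+\alpha}\artanh(c/\delta)$ by $O(\delta)$. It therefore takes every real value. So \eqref{fine} holds at every $\xi\in\R$ for both $\mu=1$ and $\mu=\frac12$, and each of its two terms obeys the bound separately. By Step~1, the bound holds for $\langle\Gamma_n,\psi\rangle_{\xi,h}$ and $\langle\Lambda_n,\psi\rangle_{\xi,h}$ with any fixed $\psi\in\mathcal S_0$.

Use this for $h<\sqrt r$. For $h\ge\sqrt r$ use \eqref{coarse} and $r/h\le r^{3/8}h^\theta$. Then
\[
|\langle\Gamma_n,\psi\rangle_{\xi,h}|+|\langle\Lambda_n,\psi\rangle_{\xi,h}|\le Ch^\theta\big(\delta+o(1)\big),\qquad \xi\in\R,\quad 0<h\le1 .
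\]

\emph{Step 4: Contradiction.}
The Littlewood--Paley description of H\"older spaces \cite[Chapter~2]{BCD} provides a Schwartz function $\psi_0$ and a function $\psi_1\in\mathcal S_0$ such that
\[
\|\Gamma\|_{C^\theta}\le C\sup_\xi|\langle\Gamma,\psi_0\rangle_{\xi,1}|+C\sup_{\xi,\ 0<h\le1}h^{-\theta}|\langle\Gamma,\psi_1\rangle_{\xi,h}| .
\]
Apply this to $\Gamma_n$ and $\Lambda_n$, using \eqref{coarse} for the first term. By \eqref{norm}, we get $1\le C(\delta+o(1))$ with $C$ independent of $\delta$. This is impossible once $\delta$ is fixed small enough. For that $\delta$, the sequence $a_j$ is bounded.
\end{proof}

\section{Main Result: A Criterion for Feedback Linearizability}\label{sec:main}

\begin{theorem}[Necessary and sufficient condition]\label{thm:main}
Let $f\in C^\infty(J)$ and $1/2<\sigma<5/2$. For the plant \eqref{plant} in the state space $X$, the following are equivalent.
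\begin{enumerate}[label=\textup{(\alph*)}]
\item $f\in G^{(2\sigma+3)/4}(J)$.
\item Every constant state in $J$ has a neighborhood on which there is a linearizing transformation.
\item There is a linearizing transformation on all of $X_J$.
\end{enumerate}
When these hold, exactly one linearizing transformation on $X_J$ satisfies $\T[u](0)=u(0)$. It and its inverse are causal and of class $C^\infty$.

The plant is linearizable near a single constant state $c_0$ if and only if $f\in G^{(2\sigma+3)/4}$ near $c_0$.
\end{theorem}

\begin{proof}
We have $(2\sigma+3)/4=1+\alpha$. Theorems~\ref{thm:direct} and~\ref{thm:inverse} give (a)$\Rightarrow$(c) and the stated properties. Restriction gives (c)$\Rightarrow$(b), and Theorem~\ref{thm:nec} gives (b)$\Rightarrow$(a). Uniqueness follows from Theorem~\ref{thm:causal}. For the last assertion, use Theorem~\ref{thm:nec} and apply (a)$\Rightarrow$(c) on a small interval.
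\end{proof}

\begin{corollary}[Closed-loop stability]
Let $f\in G^{1+\alpha}(J)$, $0\in J$ and $f(0)=0$. Apply the feedback \eqref{feedback} with the operator $K$ of Theorem~\ref{thm:direct} and $V=0$. For every sufficiently small $u_0\in X$ with $u_0(1)=K[u_0](1)$, there is a unique closed-loop trajectory for $t\ge0$, and
$\|u(t)\|_X\le Ce^{-\pi^2t/4}\|u_0\|_X$.
\end{corollary}

\begin{proof}
By \eqref{match}, $\T[0]=0$. The feedback is the condition $w(\pm1,t)=0$. The Dirichlet heat semigroup is strongly continuous on $\{w\in X:w(\pm1)=0\}$ and decays there at the rate $\pi^2/4$. Transfer its trajectories by $\T^{-1}$, which is bi-Lipschitz near $0$.
\end{proof}

A Volterra series that converges absolutely on a ball of $X$ defines an analytic map. The next corollary therefore shows how far such series can reach.

\begin{corollary}[Volterra series require analyticity]\label{cor:series}
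If some linearizing transformation is analytic near the constant state $c_0$, then $f$ is analytic near $c_0$.
\end{corollary}

\begin{proof}
Solutions of $\dot c=f(c)$ are plant trajectories. Hence, for $\psi\in C_c^\infty(-1,1)$,
\[
f(c)\,\frac{d}{dc}\int\T[c]\,\psi\,dx=\int\T[c]\,\psi''\,dx .
\]
Both integrals are analytic in $c$. Since $D\T[c_0]1\ne0$, we can choose $\psi$ so that the factor multiplying $f(c)$ is nonzero at $c_0$.
\end{proof}

\begin{remark}[Other linear targets]\label{rem:targets}
At an equilibrium, a different linear target does not weaken the condition. Let $f(0)=0$. Suppose that a $C^1$ diffeomorphism $\mathcal R$ near $0$, with $\mathcal R[0]=0$, identifies the small plant trajectories with the small trajectories of a linear system in some Banach space. We need only that the trajectories of that system form a linear space of continuous curves. For such a trajectory $w$, the limit
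$D\mathcal R[0]^{-1}w=\lim_{\lambda\to0}\lambda^{-1}\mathcal R^{-1}[\lambda w]$
is a trajectory of $u_t=u_{xx}+f'(0)u$. Let $\T_0$ be the transformation of Theorem~\ref{thm:inverse} for this linear plant. Then Theorem~\ref{thm:nec} applies to $\T_0\circ D\mathcal R[0]^{-1}\circ\mathcal R$, and so $f\in G^{1+\alpha}$ near $0$.
\end{remark}

\section{An Example with a Flat Nonlinearity}\label{sec:ex}

For $m>0$, consider
\[
f(u)=e^{-|u|^{-m}},\qquad f(0)=0 .
\]
This function belongs to $G^s$ near $0$ exactly when $s\ge1+1/m$. Membership follows from Cauchy's estimate in sectors about the two real half-axes. Conversely, by Taylor's formula, a $G^s$ function that is flat at $0$ is $O(\exp(-c|u|^{-1/(s-1)}))$ for some $c>0$.

By Theorem~\ref{thm:main}, the plant is linearizable near the origin in $H^\sigma$ if and only if
\[
m\ge\frac{4}{2\sigma-1}.
\]
Thus $e^{-1/u^4}$ is linearizable on all of $H^1$. By Corollary~\ref{cor:series}, no Volterra series convergent about the origin achieves this. The reaction $e^{-1/u^2}$ is linearizable in $H^2$, but not near the origin in $H^1$. The Arrhenius-type reaction $e^{-1/|u|}$ is not linearizable near the origin for any $\sigma\in(\frac12,\frac52)$. By Remark~\ref{rem:targets}, these failures persist for every linear target.

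All these plants agree with the heat equation to infinite order at the origin. No calculation of kernels order by order can distinguish them.

\section{Conclusions}

For the reaction--diffusion plant \eqref{plant}, static feedback linearizability in $H^\sigma$ is equivalent to a factorial bound on the derivatives of the reaction term. As $\sigma$ ranges over $(\frac12,\frac52)$, every Gevrey order strictly between $1$ and $2$ occurs as the exact condition for one state space. Spatial causality, which backstepping adopts as a design choice, follows from linearizability itself. Convergent Volterra series account only for analytic reactions.

The image $\T(X_J)$ is open, but we do not claim that it is all of $X$, so the result does not assert global stabilization. The necessity theorem concerns static $C^1$ equivalences that keep a free input. It does not address dynamic feedback or the conjugacy of a single closed loop. Other conditions at the uncontrolled end, and reactions that depend on $u_x$, remain to be studied.

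\appendix

\section{The Algebra of Time Jets}\label{app}

We prove Lemma~\ref{lem:top}. The difficulty is to differentiate $n$ times without losing a factor that grows with $n$. To do so, we treat all derivatives up to order $n$ together.

Let $\mathcal J=\R[\zeta]/(\zeta^{n+1})$, normed by the sum of the absolute values of the coefficients. It is a Banach algebra. For $\mathbf a\in\mathcal J$, write $\mathbf a=a+\mathbf a^\circ$ with $a$ the constant term, and let $[\mathbf a]_n$ be the coefficient of $\zeta^n$. For smooth $F$, put
\[
F(\mathbf a)=\sum_{j=0}^n\frac{F^{(j)}(a)}{j!}\,(\mathbf a^\circ)^j .
\]
This is the Taylor polynomial of the composite at $\zeta=0$. The operation therefore respects products, compositions and the chain rule.

For $\mathcal J$-valued functions of $(x,t)$, let $\|\cdot\|_\theta$ be the norm of $C^\theta_t(L^\infty_x)$. For functions of $t$ alone, put
\[
|F|_*=\sup_t\|F(t)\|+\sup_{0<|t-t'|\le1/n}\frac{\|F(t)-F(t')\|}{(n|t-t'|)^\theta}.
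\]
Both norms are submultiplicative, and $|F|_*\le\|F\|_{C^\theta}\le3n^\theta|F|_*$.

Let $\mathcal DF$ be the solution of $(\partial_t-\partial_x^2)\mathcal DF=F$ that vanishes at $t=-\frac12$. On any interval $[-\frac12,t_1]\subseteq I_1$, the H\"older estimates for analytic semigroups \cite[Sections~4.2 and~4.3]{Lun} give
\begin{equation}\label{schauder}
\|\mathcal DF\|_\theta\le C\sup\|F\|,\qquad\text{and}\qquad
\|\partial_t\mathcal DF\|_\theta\le C\|F\|_\theta\ \text{ if }F(\cdot,-\tfrac12)=0 .
\end{equation}
They rest only on the bounds $\|\partial_t^j\G_t\|_{L^1}\le Ct^{-j}$, $j\le2$, so the constants do not depend on $n$.

\begin{proof}[Proof of Lemma~\ref{lem:top}]
\emph{Step 1: A time variable with values in $\mathcal J$.}
For $|p|\le3$ put $\rho(p)=r\,d(c+Ap)/d(c)$. Then $\rho=r(1+o(1))$, and $\rho',\rho''=O(rn^{-\alpha})$. Fix a smooth $\vartheta:I_1\to[0,1]$ that vanishes near $-\frac12$ and equals $1$ for $t\ge-\frac13$. The function $s(t)$ is increasing, and its inverse is bounded and holomorphic on a complex neighborhood of $s(I_1)$ of fixed width. Define
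\[
\bt(t)=s^{-1}\big(s(t)+\zeta\,\vartheta(t)\rho(s(t))\big).
\]
Then $\|\bt-t\|_{C^2}\le Cr$. Hence $1/\bt'=1+\mathbf m$, where $\mathbf m$ has no constant term, vanishes near $t=-\frac12$, and satisfies $\|\mathbf m\|_{C^1}\le Cr$.

Let $\bP,\mathbf Q,\bE$ denote $P,Q,E$ evaluated at $(x,\bt(t))$, and put $\bN=\bP^\circ/\rho(P)$. Since $A\rho(p)=rn^{-\alpha}d(c+Ap)$, the definitions of $\Gamma_j$ and $\Lambda_j$ give the exact formulas
\begin{equation}\label{expand}
g(\bP)^\circ=r\sum_{j=1}^n\Gamma_j(\Xi)\,\bN^j,\qquad
\beta(c+A\bP)^\circ=\eps r\sum_{j=1}^n\Lambda_j(\Xi)\,\bN^j .
\end{equation}
Equation \eqref{Eeq} becomes $(1+\mathbf m)\bE_t=\bE_{xx}+\mu\eps g(\bP)$. Removing its constant term,
\begin{equation}\label{jetE}
\bE^\circ_t-\bE^\circ_{xx}=\mu\eps\,g(\bP)^\circ-\mathbf m\,\bE_t .
\end{equation}

\emph{Step 2: The explicit profile moves fastest at $x=0$.}
Write $\underline x=\min(|x|,1)$ and $y=x^2/(4(1+t))$. Then
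\[
Q_t=(1+t)^{-3/2}(1-2y)e^{-y}+\kappa,\qquad -\tfrac12\le(1-2y)e^{-y}\le e^{-y}.
\]
Regard $Q$ as a function of $(x,s)$, so that $\partial_sQ=Q_t(x,t)/Q_t(0,t)$. For an absolute constant $c_1>0$ and large $n$,
\[
|\partial_sQ|\le1-c_1\underline x^2,\qquad |\partial_s^j(Q-s)|\le C^{j+1}j!\,\underline x^2\quad(j\ge0).
\]
The second bound is Cauchy's estimate for $Q(x,t)-Q(0,t)$. It follows that
\[
\|\mathbf Q^\circ\|\le\rho(s)\big(1-c_1\underline x^2+Cr\underline x^2\big),\qquad
\rho(P)\ge\rho(s)\big(1-Cn^{-\alpha}(\underline x^2+\eps)\big).
\]
Put $\bN_0=\mathbf Q^\circ/\rho(P)$. Since $P-s$ and its time derivative are $O(\underline x^2+\eps)$, we obtain for large $n$
\begin{equation}\label{N0}
\begin{gathered}
\|\bN_0\|\le1+C\eps,\qquad \|\partial_t\bN_0\|\le C\qquad\text{on }I_1,\\
\|\bN_0-\zeta\|+\|\partial_t\bN_0\|\le C(x^2+\eps)\qquad\text{on }I_0 .
\end{gathered}
\end{equation}

\emph{Step 3: A bound on the whole jet.}
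Near $t=-\frac12$ we have $\bN=0$. Suppose that $\|\bN\|\le1+1/n$ on $\R\times[-\frac12,t_1]$. Then \eqref{expand} and \eqref{norm} give $\|g(\bP)^\circ\|\le Cr$ there. From \eqref{jetE},
\[
\bE^\circ=\mu\eps\,\mathcal D\big(g(\bP)^\circ\big)-\partial_t\mathcal D(\mathbf m\bE)+\mathcal D(\mathbf m'\bE).
\]
By \eqref{schauder} and \eqref{low}, $\|\bE^\circ\|_\theta\le C\eps r+Cr(\eps+\|\bE^\circ\|_\theta)$. This norm is finite and $r\to0$, so
\begin{equation}\label{Ebound}
\|\bE^\circ\|_\theta\le C\eps r .
\end{equation}
As $\bN=\bN_0+\bE^\circ/\rho(P)$, we get $\|\bN\|\le1+C\delta/n$. For small $\delta$ this improves the assumed bound. By continuity in $t_1$, both bounds hold on all of $I_1$.

\emph{Step 4: H\"older bounds.}
By \eqref{N0} and \eqref{Ebound}, $|\bN(x,\cdot)|_*\le1+C/n$ on $I_1$, so $|\bN^j|_*\le C$ for $j\le n$. On $I_0$ we also have $|\bN-\zeta|_*\le C(x^2+\eps)$. Telescoping gives
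\begin{equation}\label{powers}
|\bN^j-\zeta^j|_*\le Cj(x^2+\eps)\qquad\text{on }I_0,\quad 1\le j\le n .
\end{equation}
Since $|\Xi_t|\le Cn$, we have $|\Gamma_j(\Xi)|_*\le C\|\Gamma_j\|_{C^\theta}$, and likewise for $\Lambda_j$. Thus $\|g(\bP)^\circ\|_\theta\le Crn^\theta$. Apply the second estimate in \eqref{schauder} to \eqref{jetE} and absorb the term containing $\bE_t^\circ$. This yields
\begin{equation}\label{Et}
\|\bE^\circ_t\|_\theta\le C\eps rn^\theta,\qquad
\|\bE_t\|_\theta\le C\eps(1+rn^\theta)=o(1)\,\eps n^\theta .
\end{equation}

\emph{Step 5: The interior equation.}
Define $H=[\bE]_n/(\eps r)$. By \eqref{Ebound}, $|H|\le C$. The coefficient of $\zeta^n$ in \eqref{jetE} is \eqref{top1} with
\[
R_1=\mu\sum_{j=1}^n\Gamma_j(\Xi)\,[\bN^j-\zeta^j]_n-\frac{[\mathbf m\bE_t]_n}{\eps r}.
\]
The bound on $R_1$ follows from \eqref{norm}, \eqref{powers}, \eqref{Et} and $n\eps=\delta$.

\emph{Step 6: The boundary equation.}
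Set $x=0$ and $t\in I_0$. We have $Z'=\phi'(c+AP)\,(s'+E_t)$, and so
\begin{equation}\label{logrel}
L(s(t))=\beta(c+AP)+\log\Big(1+\frac{E_t}{s'}\Big),\qquad L:=\log(Z'/s')\circ s^{-1}.
\end{equation}
The ratio $Z'/s'$ is bounded away from zero. Lemma~\ref{lem:Z} and composition of majorants give $|L^{(j)}|\le C^jj!$ for $1\le j\le n+1$. Evaluate \eqref{logrel} at $\bt$ and take the coefficient of $\zeta^n$ in each of its three terms.

The left side gives $\rho(s)^nL^{(n)}(s)/n!$, whose $C^1$ norm is at most $(Cr)^n=o(1)\,\eps r$.

By \eqref{expand}, the first term on the right gives $\eps r\Lambda_n(\Xi)$ plus an error. By \eqref{powers} and \eqref{norm}, the $|\cdot|_*$ norm of this error is at most
\[
C\eps r\cdot\eps\sum_{j=1}^n j\|\Lambda_j\|_{C^\theta}\le C\eps r\delta .
\]

The last term is $\log(1+\mathbf q)$ with $\mathbf q=\bE_t/\big(s'(t)(1+\zeta\rho'(s))\big)$. By \eqref{Et}, $\|\mathbf q\|_{C^\theta}=o(1)$ and $\|\mathbf q^\circ\|_{C^\theta}\le C\eps rn^\theta$. In this norm, $\|(\mathbf q^j)^\circ\|\le j\|\mathbf q\|^{j-1}\|\mathbf q^\circ\|$. The logarithmic series and \eqref{Et} therefore give, in $C^\theta(I_0)$,
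\[
[\log(1+\mathbf q)]_n=[\mathbf q]_n+o(1)\,\eps rn^\theta=\eps r\,\frac{H_t(0,t)}{s'(t)}+o(1)\,\eps rn^\theta .
\]
Combining the three terms and multiplying by $s'/(\eps r)$ gives \eqref{top2} with the stated bound on $R_2$.
\end{proof}

\end{document}
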